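# How Long Does Chaos Last? Near-Exponential Orbits in a Weakly Perturbed SK-Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noiseless, memoryless learning in the SK-game is a deterministic map on $2^N$ states, so it must end on a fixed point or a cycle. For asymmetric couplings, closing the orbit has long been expected to take a time exponential in $N$. We prove a near-exponential lower bound for fully asymmetric couplings, after adding to the payoffs a Gaussian many-body term of degree $p$ and amplitude $\rho$. If $p\ge 5000$ and $N^{-1/100}\le\rho\le1$, the orbit of a given state contains at least $\exp(c\rho^6N^{1-500/p})$ states with high probability. For every $\kappa>0$, a perturbation of fixed degree and vanishing amplitude therefore gives orbits of length $\exp(N^{1-\kappa})$. For fixed amplitude and degree at least a large multiple of $\log N$, we obtain orbits of length $e^{cN}$ for every game with bounded mean-square payoffs. The proof shows, one scale at a time, that the finer digits of frozen couplings can play the role of thermal noise. The unperturbed case $\rho=0$ remains open.

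## I. Introduction

### A. Learning in a Finite World

Garnier-Brun, Benzaquen and Bouchaud [1] proposed the SK-game as an example of an unlearnable economy. Its $N$ agents make binary decisions and respond to payoffs generated by a fixed random matrix. When interactions are far from reciprocal, Dynamical Mean-Field Theory (DMFT) predicts that the agents never settle.

This prediction takes $N\to\infty$ first. A finite population without noise or memory must eventually repeat itself, so the economic conclusion depends on how long that takes. Ref. [1] relies on the expectation that the time is exponential in $N$. This expectation comes from simulations and closure approximations for asymmetric neural networks [2–7].

The obstacle to a proof is that the dynamics runs out of randomness. Rigorous mean-field arguments treat each new payoff vector as partly fresh. This works until the past states span $\mathbb R^N$, that is, for about $N$ steps. Afterwards the same couplings are reused, and one must exclude that they steer the orbit back to its own past.

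We control this reuse for times close to exponential. The price is a generic many-body perturbation of the payoffs. Its degree can be fixed and its amplitude can tend to zero, in which case the game has polynomially many parameters and its limiting DMFT equations are unchanged.

### B. Earlier Work and Borrowed Ideas

The closest predictions are those of Bastolla and Parisi [5, 6], who derive orbit lengths from assumptions on closing probabilities, and the cycle counts of Hwang *et al.* [7]. Chaotic learning in random games is studied in [8], and further for the SK-game in [9]. The classical rigorous mean-field limits [10, 11] concern fixed time horizons.

When all payoff entries are independent, each new state brings new randomness and cycles can be analysed directly (see, e.g., [12]). Threshold networks with super-polynomial cycles have also been constructed [13, 14]. We know of no earlier super-polynomial bound on typical orbits of a Gaussian mean-field game with polynomially many couplings.

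Our recursion is inspired by pseudorandom generators for bounded-memory computation [15, 16]. Geometrically weighted sums of Gaussians with limited independence appear in Kane's generator [17]. Adding a small many-body term is customary in rigorous spin-glass theory [18], although it serves a different purpose there. Section VI uses the Gaussian conditioning technique of [19] and a theorem of Bai and Yin [20].

### C. Outline

Section II defines the model and Sec. III states the results. Section IV sets up a ladder of noisy games, and Sec. V descends it to zero noise. Section VI verifies the hypotheses at the top of the ladder. Section VII discusses what remains open. Three auxiliary estimates are proved in the appendices.

## II. The Game and Its Perturbation

### A. Set-up

Let $\Omega=\{\pm1\}^N$. For vectors in $\mathbb R^N$ we write $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $|x|^2=\langle x,x\rangle$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. Throughout, $N$ is large.

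All agents respond simultaneously to their last payoff:
$$
S_i(t+1)=\operatorname{sign}\big(U_i(S(t))+\rho\,\xi_i(S(t))\big). \tag{1}
$$
For $U(s)=Js$ and $\rho=0$, this is the rule of [1] with memory loss rate $\alpha=1$ and intensity of choice $\beta=\infty$. The initial state is chosen independently of the disorder. We denote by $T$ the number of distinct states on its orbit, which is the transient time plus the period.

### B. The Many-Body Term

The perturbation is
$$
\xi_i(s)=N^{-p/2}\sum_{j_1,\dots,j_p}g_{i,j_1\dots j_p}\,s_{j_1}\cdots s_{j_p},
$$
with independent standard Gaussian coefficients, independent of $U$. They are drawn once, so (1) is deterministic. The fields $\xi_i$ are independent, and $\mathbb E\,\xi_i(x)\xi_i(y)=\langle x,y\rangle^p$. Both $p$ and $\rho$ may depend on $N$.

## III. Intuition and Main Results

### A. Orbit Lengths

**Theorem 1.** *Let $U(s)=Js$, where all entries of $J$, including the diagonal, are independent $\mathcal N(0,1/N)$. Let $p\ge5000$ and $N^{-1/100}\le\rho\le1$. For a universal $c>0$, with probability $1-o(1)$,*
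$$
T\ge T_*:=\exp\big(c\rho^6N^{1-500/p}\big).
$$
*Moreover, $|\langle S(t),S(t')\rangle|\le\rho^3N^{-250/p}$ whenever $t<t'\le T_*$ and $t'-t\le\log N$.*

Up to normalisation and diagonal terms of order $N^{-1/2}$, this $J$ is the case $\varepsilon=1$ of [1]. For a large fixed $p$ and $\rho$ a small negative power of $N$, we get $T\ge\exp(N^{1-\kappa})$. The trivial upper bound is $2^N$. During the whole time $T_*$, about half of the agents change their decision at every step, as DMFT predicts.

**Theorem 2.** *Fix $B,\rho>0$. There are $c,C>0$ such that, if $|U(s)|\le B$ for all $s$ and $p\ge C\log N$, then $T\ge e^{cN}$ with probability $1-o(1)$.*

Theorem 2 covers the SK-game at every level of reciprocity. Here the perturbation is rough enough to create the instability by itself. In Theorem 1 with small $\rho$, the macroscopic instability comes from $J$.

### B. From Noisy to Noiseless Learning

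Both results follow from a comparison with a noisy game. Put $h=U/\rho$. The *level-0 chain* replaces $\xi$ by a fresh standard Gaussian vector at each step:
$$
s_{t+1}=\operatorname{sign}(h(s_t)+z_t).
$$

Fix $\delta\in(0,1)$ with $\delta^p\le N^{-250}$. Two states *touch* if their overlap exceeds $\delta$ in absolute value. Fix also an integer $1\le\tau\le N$ and a set $\mathcal G\subset\Omega$. A path is *0-regular* if it stays in $\mathcal G$ and no two of its states at lags $1,\dots,\tau$ touch.

The *twin experiment* with parameters $(x,i)$ runs the chain from $s_0=x$ until time $4\tau$. At time $\tau$, a twin $s'_\tau$ is created by flipping coordinate $i$ of $s_\tau$. It then follows the same rule with a noise $z'_t$. The Gaussian pairs $(z_{t,j},z'_{t,j})$ are independent over $j$ and have correlation $(1-N^{-60})\langle s_t,s'_t\rangle^p$.

Let $\mathcal R$ be the event that $s_0,\dots,s_{\tau-1}$ is 0-regular. We assume the following for all $x,v\in\Omega$ and all $i$.

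- **(C1)** $\sum_j\varphi(h_j(s))\ge1$ for every $s\in\mathcal G$.
- **(C2)** With probability at most $q$, $\mathcal R$ holds and one of the following happens: $s_\tau\notin\mathcal G$, or some $s_t$ or $s'_t$ with $t\ge\tau$ touches $v$ or a state with a smaller time index.
- **(C3)** With probability at most $N^{-100}$, $\mathcal R$ holds and $s_t$ touches $s'_t$ for some $t\in[2\tau,3\tau]$.

**Theorem 3.** *Assume (C1)–(C3) with $e^{-N}\le q\le N^{-3000}$. Let $\pi_0$ be the probability of $\mathcal R$ from $S(0)$. With probability at least $\pi_0-o(1)$ over $\xi$, the orbit of (1) satisfies $T\ge q^{-1/20}$ and is 0-regular up to time $q^{-1/20}$.*

### C. Why It Works

Write $\xi$ as a sum of independent fields with geometrically decreasing amplitudes. A field of amplitude $\sigma$ matters only when a payoff falls within about $\sigma$ of zero. It is therefore consulted only polynomially many times in $\mathrm{poly}(N)/\sigma$ steps. From a *fixed* starting state, it acts like thermal noise for that long.

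To go further we need a statement for *every* starting state, because the present state depends on the field. We obtain it by running $N$ replicas from the same state. The next, smaller field separates them. Once separated, they fail almost independently, and the $N$th power of the failure probability pays for a union bound over $\Omega$.

Each repetition multiplies both the time horizon and the failure probability by a fixed power of $N$.

## IV. A Ladder of Noise Levels

### A. The Levels

Set
$$
w=N^7,\quad W=N^{17},\quad K=N^{30},\quad n=N^{52},\quad \sigma_\ell=K^{-\ell},\quad q_\ell=2\tau qN^{400\ell}.
$$
Let $L$ be the largest integer with $q_L\le N^{-400}$. Then $1\le L\le N$ and $q^{-1/20}\le K^L\le e^{N/10}$. The time scales are $t_0=\tau$ and, for $\ell\ge1$,
$$
u_\ell=wK^\ell,\qquad t_\ell=2WK^\ell .
$$

Using independent copies $\xi^0,\dots,\xi^{L+1}$ of $\xi$, define
$$
R^0=h,\qquad R^{\ell+1}=R^\ell+(\sigma_\ell^2-\sigma_{\ell+1}^2)^{1/2}\xi^\ell .
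$$
We realise $h+\xi$ as $R^{L+1}+\sigma_{L+1}\xi^{L+1}$. A field is *tame* if all its values are at most $N/2$ in absolute value. All our fields are tame, except with probability $e^{-N^2/9}$.

For $\ell\ge1$, a pair $(x,i)$ is an *$\ell$-site* if $|R_i^\ell(x)|\le N\sigma_\ell$. Every pair is a 0-site. A state that has an $\ell$-site is *$\ell$-critical*.

The *level-$\ell$ chain* $P^\ell$ uses $\operatorname{sign}(R^\ell_i(x)+\sigma_\ell z_i)$ at $\ell$-sites, with fresh noise, and $\operatorname{sign}R_i^\ell(x)$ elsewhere. For tame fields, the sets of sites decrease with $\ell$. Outside the $\ell$-sites, all finer levels and the map (1) give the same sign.

The *activity* of a state is
$$
a_\ell(x)=\sum_i\sigma_\ell^{-1}\varphi\big(R_i^\ell(x)/\sigma_\ell\big).
$$
By (C1), $1\le a_0\le N$ on $\mathcal G$.

### B. Forks and Regular Paths

Some single flips die out, so we single out those that do not. A state $x$ is *sharp* if:

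- it has exactly one 1-site, and hence two level-1 successors $x^\pm$;
- the level-1 paths $(x_r^\pm)_{0\le r\le2\tau}$ from $x^\pm$ contain no 1-critical state;
- $x^+_r$ does not touch $x^-_{r'}$ when $\tau\le\max(r,r')\le2\tau$.

Every other 1-critical state is *blunt*.

We now define clashes and regularity recursively for $\ell\ge1$. Two paths $(y_r)$ and $(y'_r)$ have an *$\ell$-clash* if there are $r,r'$ with $\tau\le\max(r,r')\le t_\ell$ such that the paths are $(\ell-1)$-regular up to these times, and $y_r,y'_{r'}$ are $(\ell-1)$-critical and touch. For sharp $x$, put
$$
b_\ell(x)=2P^\ell(x,x^+)P^\ell(x,x^-)\;\mathbb P(\text{independent level-}\ell\text{ paths from }x^\pm\text{ have an }\ell\text{-clash}).
$$
Put $b_\ell(x)=0$ for other states, and $b_0=0$. Thus $b_\ell$ vanishes outside the $\ell$-critical states.

A path is *$\ell$-regular* if it is $(\ell-1)$-regular and satisfies the following.

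- **(R1)** No two $(\ell-1)$-critical states at lags $1,\dots,t_\ell$ touch.
- **(R2)** Any segment of at most $u_\ell$ states has at most $N^3w$ $\ell$-sites, and $\sum a_\ell\le(1+3\ell N^{-2})Nu_\ell$ on it. A segment of exactly $u_\ell$ states has $\sum a_\ell\ge(1-3\ell N^{-2})u_\ell$.
- **(R3)** Any segment of at most $WK^\ell$ states has at most $N^8$ blunt $\ell$-critical states. The sum of $a_\ell$ over its blunt states is at most $2\ell N^5K^\ell$.
- **(R4)** Every state has $b_\ell\le N^{-120}$.

A path is $\ell$-regular exactly when all its segments of at most $t_\ell+1$ states are. The property depends only on the path and on $R^0,\dots,R^\ell$.

### C. The Induction Hypothesis

Let $I_t$ be the indicator that $s_0,\dots,s_t$ is $\ell$-regular. The hypothesis $\mathbf H_\ell$ states that, for all $x,v\in\Omega$,
$$
\mathbb E^\ell_x\sum_{t=t_\ell}^{2t_\ell-1}I_{t-1}\Big[(1-I_t)+\mathbf 1\{s_t\text{ is }\ell\text{-critical and touches }v\}+b_\ell(s_t)\Big]\le q_\ell. \tag{2}
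$$
By the Markov property, (2) holds for every later window of length $t_\ell$. In particular,
$$
\text{the same sum over }t_\ell\le t\le3t_{\ell+1}\text{ has expectation at most }nq_\ell. \tag{3}
$$
Condition (C2), applied at time $t-\tau$, gives $\mathbf H_0$.

**Proposition 4.** *Let $\ell<L$. Given tame $\xi^0,\dots,\xi^{\ell-1}$ for which $\mathbf H_\ell$ holds, $\xi^\ell$ is tame and $\mathbf H_{\ell+1}$ holds with probability at least $1-3e^{-N}$.*

## V. Cooling by One Level

Fix $R^0,\dots,R^\ell$ as in Proposition 4. In this section, *critical* means $\ell$-critical and *fine* refers to level $\ell+1$. A probability is *negligible* if it is at most $e^{-N^2/4}$.

### A. Queries

A *query* at $x$ returns, for each $\ell$-site $(x,i)$, the *answer* $R^{\ell+1}_i(x)+\sigma_{\ell+1}z_i$, with fresh noise. We simulate a fine path by taking the signs of the answers at $\ell$-sites and the sign of $R^\ell$ elsewhere.

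For tame $\xi^\ell$, the simulation agrees with $P^{\ell+1}$ unless some $|z_i|>N$. This event is negligible, and we absorb it whenever we pass between the two. By (R2), an $\ell$-regular path of length $4t_{\ell+1}$ needs at most $9N^3WK$ answers. Every procedure below therefore uses at most $n$ answers.

Write an answer as $R_i^\ell(x)+\sigma_\ell\zeta$, and call it *bounded* if $|\zeta|\le N^2$. On average over $\xi^\ell$, an unbounded answer occurs with probability at most $e^{-N^3}$.

**Lemma 1 (decoupling).** *Suppose an adaptive procedure assigns its queries to groups, and states in different groups never touch. Its ideal version uses an independent copy of $\xi^\ell$ for each group. On bounded answers, the densities of the two transcripts, averaged over the fields, have ratio $1\pm N^{-20}$.*

*This also holds conditionally on the answers of a group that is completed first. It also holds for a procedure that reads exact values of $\xi^\ell$ at pairwise non-touching states.*

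If each time step is its own group, the ideal version of a simulated fine path is exactly the level-$\ell$ chain.

**Lemma 2 (activity).** *With probability at least $1-e^{-N}$, $\xi^\ell$ is tame and the following holds for every starting state. It is negligibly likely that a fine path of length $3t_{\ell+1}$ has a segment which is $\ell$-regular and satisfies the fine condition (R1), but violates the fine condition (R2). If $\ell\ge1$, the same holds for (R3).*

These lemmas are proved in Appendices A and B.

### B. A Fixed Starting State

A *probe* has a starting state, a target $v$, and a set $V$ of at most $n$ forbidden states. It simulates a fine path, the *trunk*, for at most $3t_{\ell+1}$ steps. Before querying a new state it checks for two alarms:

- **(A1)** the path is no longer $\ell$-regular;
- **(A2)** the new state is critical and touches a state of $V$, an earlier critical state of the path, or, from time $t_\ell$ on, the target.

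The probe stops at its first alarm. It *scores* if that alarm comes at time $t_\ell$ or later. A *plain* probe does nothing more. We need two other kinds.

**Fork probes.** At a stopping time in $[t_\ell,2t_{\ell+1})$, the probe draws two successors with independent noise and continues each for $t_{\ell+1}$ steps. Branch times $r,r'$ are counted from the successors. It first queries both branches at times below $\tau$, then finishes the first branch, then the second.

Alarms (A1) and (A2) apply to each branch together with the trunk. There is a third alarm:

- **(A3)** a critical state of one branch touches a queried state of the other, with $\max(r,r')\ge\tau$.

If $\ell\ge1$, the probe gives up unless the fork state is sharp and the successors differ. If $\ell=0$, it gives up instead of raising (A3) when $\max(r,r')\le2\tau$. In both cases, a sharp fork with different successors and a fine clash leads to an alarm.

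**Comb probes ($\ell=0$ only).** Call an answer *small* if its absolute value is at most $2N/K$. Suppose the trunk receives a small answer at time $t\ge\tau$, and no tooth was started during the previous $5\tau$ steps. The probe then starts a *tooth*. It flips the first coordinate with a small answer in a copy of $s_{t+1}$, and simulates this copy alongside the trunk, querying it at ages $0,\dots,2\tau$.

The tooth is *bad* if either of the following occurs:

- a second small answer appears on the tooth, or on the trunk during $[t,t+5\tau]$;
- at an age in $[\tau,2\tau]$, the tooth touches the simultaneous trunk state.

Alarm (A2) now also covers any trunk or tooth state that touches $V$ or a state with a smaller time index. There is one more alarm:

- **(A4)** there are $2N$ bad teeth.

Suppose all $|z_i|\le N$, so that every 1-site gives a small answer. In the absence of alarms, a blunt trunk state at a time $t\ge\tau$ either starts a bad tooth or makes the preceding tooth bad. Each bad tooth accounts for at most $5\tau+1$ blunt states. Since $a_1\le NK$, a violation of (R3) at level 1 requires at least $N^3$ blunt states. If these occur from time $\tau$ on, the comb probe therefore raises an alarm.

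**Lemma 3.** *On average over $\xi^\ell$, every probe scores with probability at most $n^3q_\ell$.*

*Proof. Plain probes.* By Lemma 1 we may replace the trunk by the level-$\ell$ chain, at the cost of a factor 2 and an additive error $e^{-N^3}$. By (3), irregularity and contact with $V\cup\{v\}$ have total probability $O(n^2q_\ell)$.

Contact between critical states at a lag of at most $t_\ell$ is an irregularity. For larger lags, apply the Markov property at each of the at most $n$ critical times, and use (3) with the current state as target. This gives another $O(n^2q_\ell)$.

*Fork probes.* The trunk with either branch is a simulated fine path. The previous bound therefore covers (A1) and (A2).

For (A3) with $\ell\ge1$, put the two queries at the fork in one group and every other query in its own group. Let $x$ be the fork state, and let $F$ be the probability of the successor $x^+$ given the field. Then $\mathbb EF=P^\ell(x,x^+)$. By concavity, the successors differ with probability
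$$
2\,\mathbb E[F(1-F)]\le2P^\ell(x,x^+)P^\ell(x,x^-).
$$
The ideal branches are independent level-$\ell$ chains.

A contact with $\max(r,r')<t_\ell$ is an $\ell$-clash, so the $b_\ell$ term of (3) bounds its probability. For a contact with $r\ge t_\ell$, condition on the other branch and use its at most $n$ critical states as targets in (3). The case $r'\ge t_\ell$ is symmetric. The total is $O(n^2q_\ell)$.

For $\ell=0$, put the trunk and both branches before time $\tau$ in a single group. From time $\tau$ on, the ideal branches are conditionally independent level-0 chains. Alarm (A3) requires $\max(r,r')>2\tau$, so the same use of (3) applies.

*Comb probes.* Group the queries by time. In the ideal version, the trunk is the level-0 chain and every tooth is a twin. We may imagine a twin attached at every time and coordinate. There are at most $n$ of them.

Apply (C2) to each twin, starting $\tau$ steps before its creation. Take as targets the states of $V$ and all states produced before that starting time. This bounds all contacts of teeth with $V$ or with earlier states. It also bounds contacts of the trunk with tooth states at lags $1,\dots,\tau-1$. The remaining alarms (A1) and (A2) of the trunk are bounded as for plain probes. The total is $O(n^2q_0)$.

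It remains to bound (A4). A new answer is small with conditional probability at most $2N/K$. Condition on the past up to time $t+1-\tau$. By (C3), the probability that the trunk stays regular until $t$ and a bad tooth starts at $t$ is at most
$$
N\cdot N^{-100}+\frac{2N^2}{K}\cdot\frac{20\tau N^2}{K}\le \frac{N^6}{K^{2}}.
$$
Among $2N$ teeth, every second one uses a time interval disjoint from the others so selected. Summing over their $N$ starting times bounds the probability of (A4) by $(3t_1N^6K^{-2})^N\le e^{-N}\le q_0$. ∎

### C. Every Starting State

Write $u=u_{\ell+1}$. The allowed *openings* are $u+t_\ell$ and the times
$$
o_j=(2j+1)u+2t_\ell,\qquad 0\le j<M:=\lfloor W/2w\rfloor .
$$

A *run* from $x$ simulates a fine path until an opening, and gives up if the path ceases to be $\ell$-regular. It then continues as a probe. We perform $N$ runs in succession, with the same field and independent noise. In each run, $V$ is the set of all states queried before its opening, including those of earlier runs.

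The probe *type* is plain, comb, or a fork at the $k$th critical trunk state in the absolute time interval $[t_{\ell+1},2t_{\ell+1})$, where $k\le n$.

**Lemma 4.** *With probability at least $1-e^{-N}$ over $\xi^\ell$, for every $x$, $v$ and type,*
$$
\sum_{\text{choices of the }N\text{ openings}}\mathbb P\big(\text{all }N\text{ runs score}\mid\xi^\ell\big)\le(n^4q_\ell)^N. \tag{4}
$$

*Proof.* A probe never queries a state that touches $V$. Apply Lemma 1 conditionally, with the past as one group and the new probe as the other. By Lemma 3, the probe scores with bounded answers with conditional probability at most $2n^3q_\ell$.

For fixed openings, the averaged probability that all runs score is thus at most $(2n^3q_\ell)^N+e^{-N^3}\le(3n^3q_\ell)^N$. Sum over at most $W^N$ choices of openings, $4^N$ pairs $(x,v)$ and $n+2$ types. Markov's inequality gives (4). ∎

*Proof of Proposition 4.* Fix $\xi^\ell$ satisfying Lemmas 2 and 4. All probabilities now refer to the noise.

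*Step 1: one block spreads the path.* Fix $x$ and $v$. Let $\Gamma$ be the event that the fine path from $x$:

- is $(\ell+1)$-regular on $[0,u+3t_\ell)$;
- has no blunt fine-critical state in $[0,u)$;
- has a critical state touching $v$ in $[u+2t_\ell,u+3t_\ell)$.

We claim that
$$
Z:=\mathbb P(\Gamma)\le N^{-53}. \tag{5}
$$

Suppose not, and consider two independent paths. Each outcome at a fine site with standardised field $y$ has probability at most
$$
1-\Phi(-|y|)\le1-\frac{\varphi(y)}{N+1}.
$$
By the lower bound in (R2), both paths lie in $\Gamma$ and agree on $[0,u]$ with probability at most $e^{-N}$.

Otherwise, two paths in $\Gamma$ first split at a sharp state. By (R2) and (R4), they do so and then have a fine clash with probability at most $N^3w\cdot N^{-120}=N^{-110}$.

Now take $N$ independent paths conditioned on $\Gamma$. Since $Z^{-2}<N^{106}$, with probability at least $1/2$ every pair splits by time $u$ and has no fine clash.

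Open all these runs at $u+t_\ell$, with plain probes. During the next $t_\ell$ steps, no critical state touches a critical state of another path. For the part after the split this holds because there is no clash. For the common part it holds by (R1), which also excludes contact with the path's own past.

Every run later touches $v$ unless it has already raised an alarm. So all runs score, and (4) gives $Z^N/2\le(n^4q_\ell)^N$. This contradicts $q_\ell\le N^{-400}$, and proves (5).

*Step 2: a long path escapes any small set.* Fix $V'\subset\Omega$ with at most $n$ elements. Call $o_j$ *clear* if no critical state in $[o_j,o_j+t_\ell)$ touches a state of $V'$.

Consider a path that is $(\ell+1)$-regular on $[0,t_{\ell+1})$. By (R3), at least half of the $M$ periods $[2ju,2(j+1)u)$ contain no blunt fine-critical state. Apply (5) and the Markov property to these periods. The probability that the path is regular and has no clear opening is at most
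$$
2^M(nN^{-53})^{M/2},
$$
which is negligible.

*Step 3: failures are unlikely.* Consider an event on which the path is $(\ell+1)$-regular on $[0,t_{\ell+1})$, and on which a run of a given type raises an alarm whichever $o_j$ is used. Let $Z\ge q_\ell$ be its probability.

Perform the runs in succession, and let $V'$ consist of the states queried by earlier runs. By Step 2, with conditional probability at least $Z/2$ the next run realises the event and has a clear opening. Opened at the first such time, it scores, because (R1) excludes early contact with its own past. Hence (4) gives
$$
Z\le2n^4q_\ell. \tag{6}
$$

We apply (6) at times $t\in[t_{\ell+1},2t_{\ell+1})$ before which the path is $(\ell+1)$-regular.

- Plain probes cover loss of $\ell$-regularity, violation of (R1), and contact of a critical state with $v$. There are at most $n$ critical times, so the second term of (2) is at most $2n^5q_\ell$.
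- Fork probes, summed over $k$, bound the $b_{\ell+1}$ term by $2n^5q_\ell$. A violation of (R4) therefore has probability at most $2N^{120}n^5q_\ell$.
- Lemma 2 covers (R2), and also (R3) when $\ell\ge1$.
- Comb probes cover (R3) when $\ell=0$. The offending segment starts after time $WK$, hence at least $\tau$ steps after every opening.

The sum is less than $N^{400}q_\ell=q_{\ell+1}$. ∎

### D. The Actual Orbit

*Proof of Theorem 3.* Let $\mathcal A_\ell$ be the event that $\xi^0,\dots,\xi^{\ell-1}$ are tame and $\mathbf H_0,\dots,\mathbf H_\ell$ hold. Let $\pi_\ell$ be the probability that $\mathcal A_\ell$ holds and the level-$\ell$ path from $S(0)$ is $\ell$-regular on $[0,t_\ell)$.

Call a simulated fine path *well started* if it is $\ell$-regular on $[0,t_\ell)$ and has no fine-critical state there. A regular segment of this length has at most $2N^3W$ $\ell$-sites. With independent field values, each is a fine site with probability at most $N/K$. By the last assertion of Lemma 1,
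$$
\mathbb P(\mathcal A_\ell,\ \text{well started})\ge\pi_\ell-N^{-8}. \tag{7}
$$

Let $\ell<L$. A well-started path can lose $(\ell+1)$-regularity before time $t_{\ell+1}$ in only three ways:

- through the event of Lemma 2;
- through an event that makes a plain or comb probe score;
- through a violation of (R4) at time $t_\ell$ or later.

Lemma 3, with $V=\emptyset$, bounds the last two by $2n^3q_\ell+N^{120}n^4q_\ell$. Together with Proposition 4, this gives $\pi_{\ell+1}\ge\pi_\ell-2N^{-8}$.

Now use (7) with $\ell=L$. For tame fields and noise bounded by $N$, a well-started path is the orbit of (1) on $[0,t_L)$. That orbit is therefore $L$-regular with probability at least $\pi_0-o(1)$.

Suppose such an orbit had $T\le K^L$. By (R2), the $u_L$ states following time $T$ include an $L$-critical state. This state lies on the cycle and recurs within $K^L$ steps, which violates (R1). Hence $T>K^L\ge q^{-1/20}$. ∎

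## VI. The Noisy Games

It remains to verify (C1)–(C3). For two states, let $d=(1-|\langle x,y\rangle|)/2$. This is the smaller of their fractions of agreeing and disagreeing coordinates.

**Lemma 5.** *Let $X,Y$ be jointly Gaussian, with unit variances, correlation $r$, and $|\mathbb EX|\le A$. Their signs agree with probability at least $c_A\sqrt{1-r^2}$, and disagree with probability at least $c_A\sqrt{1-r^2}$.*

*Proof.* Put $e=\sqrt{1-r^2}$, and write $Y=rX+m+eZ$ with $Z$ standard and independent of $X$. If $m\ge0$, then $Y>0$ whenever $|X|\le e$ and $Z>1$. Each of the events $X\in(0,e]$ and $X\in[-e,0)$ has probability at least $e\,\varphi(A+1)$. The case $m<0$ is symmetric. ∎

### A. Arbitrary Bounded Payoffs

*Proof of Theorem 2.* Take $\mathcal G=\Omega$ and $\tau=\lceil\log N\rceil$. At every state, at least $3N/4$ coordinates satisfy $|h_i|\le2B/\rho$. This gives (C1).

At the next step, each of these coordinates takes either sign with probability bounded below. So there are $\theta,c>0$ such that the overlap of the new state with any given state has absolute value at most $1-2\theta$, except with probability $e^{-cN}$. With $\delta=1-\theta$, this gives (C2) with $q=e^{-cN/2}$, and also $\pi_0=1-o(1)$.

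For twins, the noise correlation satisfies $1-|r|\ge2d_t$. By Lemma 5 and a Chernoff bound, $d_{t+1}\ge c\sqrt{d_t}$ except with probability $e^{-c\sqrt N}$, as long as $d_t\ge1/N$. After $\lceil\log_2\log_2N\rceil$ steps we have $d_t\ge c^2/2$, and this bound persists. Decreasing $\theta$ if necessary gives (C3).

Finally, $\delta^p\le N^{-250}$ when $p\ge250\,\theta^{-1}\log N$. Theorem 3 now applies. ∎

### B. Exploring the SK Couplings

For Theorem 1, the level-0 chain is $s_{t+1}=\operatorname{sign}(Js_t+\rho z_t)$. Put
$$
\eta=c_0\rho^3N^{-250/p},\qquad \delta=C_1\eta,\qquad \tau_0=\lceil C_2\log(1/\eta)\rceil,\qquad \tau=3\tau_0+\lceil\log N\rceil .
$$
The universal constants $C_1,C_2$ are fixed below. The small constant $c_0$ is chosen last, with $C_1c_0<1$. Then $\delta^p\le N^{-250}$ and $\eta^2N\ge c_0^2N^{0.84}$.

Call a diagonal matrix *$\theta$-flat* if its entries lie in $[0,0.81]$ and all but $\theta N$ of them are within $\theta$ of a common value.

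**Lemma 6.** *There are constants $j_0$ and $\theta>0$ such that the following event $\mathcal E$ has probability $1-o(1)$: $\|J\|\le3$, and $\|D_{j_0}J\cdots D_1J\|\le1/2$ for all $\theta$-flat $D_1,\dots,D_{j_0}$.*

The proof is in Appendix C. Put $e_1=\min(\theta/3,1/10)$.

We follow either one path or a pair of simultaneous paths. A pair consists of twins, or is an *independent pair*, meaning two paths from the same state with independent noise.

At time $t$, the matrix $J$ has been revealed on a subspace $E_t$ that contains all earlier states and has dimension at most $N^{0.7}$. On $E_t^\perp$ it is still a fresh Gaussian matrix. Let $\bar s_t$ be the projection of $s_t$ on $E_t$.

Conditionally, the coordinates of $Js_t+\rho z_t$ are independent Gaussians, with mean vector $J\bar s_t$ and variance $1-|\bar s_t|^2+\rho^2$. Let $m_{t+1}$ be the conditional mean of $s_{t+1}$. We obtain $E_{t+1}$ by adding both $s_t$ and $m_{t+1}$ to $E_t$, for each path. We then draw the next states and reveal $J$ on $E_{t+1}$. Note that $E_{t+1}$ is known before the draw.

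We call the following events *accidents*.

- **(a)** Some path has $|\bar s_{t+1}-m_{t+1}|>\eta$, or the overlap of a pair differs from its conditional mean by more than $\eta$.
- **(b)** Some path has $|\bar s_t|\le e_1$ and $|J\bar s_t|\le1$, but $a_0(s_t)<1$.
- **(c)** Both paths of a pair satisfy these two norm bounds, but $d_{t+1}<c_3\rho\sqrt{1-|r_t|}$. Here $r_t$ is their noise correlation and $c_3$ is a small constant. For twins we count (c) only when $d_t\ge1/N$.

By Hoeffding's inequality and a $1/2$-net of the unit sphere of $E_{t+1}$, accident (a) has conditional probability at most $4\cdot5^{N^{0.7}}e^{-\eta^2N/8}$.

For (b), at least half of the rows have probability at least $c\rho$ of satisfying $|(Js_t)_i|\le\rho$. So (b) has probability at most $e^{-c\rho N}$.

For (c), the covariance of the two noisy fields in one row has smallest eigenvalue at least $\rho^2(1-|r_t|)$, and diagonal entries in $[0.99,2]$. Lemma 5 and a Chernoff bound give probability at most $2\exp(-c\rho\sqrt{1-|r_t|}\,N)$.

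Thus there is $c_2>0$ such that, with $\gamma=c_2\eta^2N$, an exploration of at most $4\tau$ steps satisfies
$$
\mathbb P(\text{accident})\le
\begin{cases}e^{-4\gamma},&\text{if (c) is not counted for twins},\\ e^{-N^{0.48}},&\text{in all cases}.\end{cases} \tag{8}
$$
These bounds hold whatever was revealed beforehand.

**Lemma 7.** *There is a constant $e_0>0$ with the following property on $\mathcal E$. Suppose $|\bar s_{t_*}|\le2e_0$, and no accident (a) or (b) occurs from time $t_*$ on.*

1. *From time $t_*+\tau_0$ on, $|\bar s_t|\le\delta$ and $a_0(s_t)\ge1$. This also holds for both members of a pair created at such a time. If $\bar s_{t_*}=0$, no waiting is needed.*
2. *Suppose also that (c) does not occur. Such an independent pair does not touch at age $\tau_0$. Such twins do not touch at any equal age of at least $\tau$.*

*Proof.* We have
$$
m_{t+1,i}=2\Phi\Big((J\bar s_t)_i\big/\sqrt{1-|\bar s_t|^2+\rho^2}\Big)-1,
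$$
so $m_{t+1}=D_tJ\bar s_t$ for a diagonal matrix $D_t$. Suppose $|\bar s_t|\le e_1$. The entries of $D_t$ then lie in $[0,0.81]$, and entry $i$ differs from the slope at zero by at most $(J\bar s_t)_i^2$. Since $|J\bar s_t|\le\theta$, the matrix $D_t$ is $\theta$-flat.

Moreover, $\bar s_{t+1}=D_tJ\bar s_t$ up to an error of norm at most $2\eta$. This allows for the flip that creates a twin. Lemma 6 gives, for a constant $A$,
$$
|\bar s_t|\le A\big(2^{-(t-t_*)/j_0}|\bar s_{t_*}|+\eta\big).
$$
With $e_0=e_1/4A$ and $\eta\le e_0$, the condition $|\bar s_t|\le e_1$ propagates. For large $C_2$ we get $|\bar s_t|\le2A\eta$ after $\tau_0$ steps. This proves part 1.

For part 2, let $x_t$ be the absolute overlap of the pair. Replace the revealed part of $J$ by an independent copy. The fresh part of each field has bounded density, so this changes an expected fraction $O(\eta)$ of the next signs. After the replacement, the two fields are centred with correlation at most $x_t$ in absolute value. Hence, for a constant $A'$,
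$$
x_{t+1}\le f(x_t)+A'\eta,\qquad f(x)=\tfrac2\pi\arcsin x .
$$

By convexity, $1-f(x)\ge\frac43(1-x)$ on $[\frac12,1]$, and $f(x)\le\frac23x$ on $[0,\frac12]$. For small $c_0$ we have $c_3^2\rho^2\ge6A'\eta$. So once $1-x_t\ge c_3^2\rho^2$, the overlap falls below $4A'\eta$ within $O(\log(1/\eta))$ steps and stays there.

In the absence of (c), an independent pair reaches this initial separation in one step. Twins satisfy $d_{t+1}\ge c_3\rho\sqrt{d_t}$ and reach it in $\lceil\log_2\log_2N\rceil$ steps. Choosing $C_1$ and $C_2$ large finishes the proof. ∎

### C. Uniformity in the Starting State

*Proof of Theorem 1.* Let $\mathcal G$ consist of the states $x$ such that $a_0(x)\ge1$ and an independent pair from $x$ satisfies
$$
\mathbb P\big(\langle s_{\tau_0},s'_{\tau_0}\rangle>\delta\mid J\big)\le e^{-\gamma}. \tag{9}
$$
Then (C1) holds by definition.

*Step 1: paths from $\mathcal G$ avoid small subspaces.* Fix $x\in\mathcal G$ and a unit vector $g$. Let $P=\mathbb P_x(\langle g,s_{\tau_0}\rangle\ge2\sqrt\delta\mid J)$.

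Two independent paths conditioned on this event have expected overlap at least $4\delta$. Their overlap therefore exceeds $\delta$ with probability at least $3\delta$. By (9), $3\delta P^2\le e^{-\gamma}$. A $1/2$-net now gives, for every subspace $E$ of dimension at most $N^{0.7}$,
$$
\mathbb P_x\big(|\Pi_Es_{\tau_0}|>4\sqrt\delta\mid J\big)\le e^{-\gamma/3}. \tag{10}
$$

*Step 2: replicas.* Fix $x,v,i$. Perform $k=\lceil N^{2/3}\rceil$ successive runs from $x$, with the same $J$ and independent noise. Either all runs are twin experiments, or all create an independent pair at time $\tau$ and follow it for $\tau_0$ steps.

Let $E$ be the subspace revealed by earlier runs. During the first $\tau_0$ steps of a new run, observe only the noisy fields $Js_j+\rho z_j$. Given these, the coordinates of $s_{\tau_0+1}$ are independent. Let $m$ be their mean vector, and say that the run *enters* if $|m|\le e_0$.

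Add $v,s_0,\dots,s_{\tau_0},m$ to $E$. Draw $s_{\tau_0+1}$, reveal $J$ on the enlarged subspace, and continue as in Sec. VI B. Accident (a) is also counted at this first step. The total dimension is $O(k\tau)\le N^{0.7}$.

Let $\pi$ be the relevant bound in (8). On average over $J$, all runs enter and have an accident with probability at most $\pi^k$. By Markov's inequality and a union bound, with probability $1-o(1)$,
$$
\mathbb P(\text{all }k\text{ runs enter and have an accident}\mid J)\le e^{3N}\pi^k \tag{11}
$$
holds simultaneously for all parameters and both bounds in (8). Fix such a $J$ in $\mathcal E$.

*Step 3: regular runs enter.* Assume $\mathcal R$, and put $y=s_{\tau_0}$. Assume also that $|\Pi_Ey|\le4\sqrt\delta$ and that $|z_j|\le2$ for $j<\tau_0$. By (10), these extra assumptions discard probability at most $2e^{-\gamma/3}$.

Regard the noise vectors $z_j$ as extra columns of $J$. The observed directions are then $(E,0)$ and $(s_j,\rho\mathbf e_j)$, where the $\mathbf e_j$ are orthonormal. Write the projection of $(y,0)$ on their span as
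$$
\Big(g+\sum_j\lambda_js_j,\ \rho\lambda\Big),\qquad g\in E,
$$
and let $e$ be its norm. Then $\sum_j|\lambda_j|\le\sqrt{\tau_0}\,e/\rho$ and $|g|\le2\sqrt{\tau_0}\,e/\rho$. On $\mathcal R$ we have $|\langle y,s_j\rangle|\le\delta$, so
$$
e^2=\langle y,g\rangle+\sum_j\lambda_j\langle y,s_j\rangle\le9\sqrt{\delta\tau_0}\;e/\rho .
$$

The conditional mean of $Jy$ has norm at most $(3+2\sqrt{\tau_0})e$, and its conditional variance is $1-e^2$. Since $\eta\le c_0\rho^3$ and $\tau_0\eta^{1/6}$ is bounded,
$$
|m|\le C\tau_0\sqrt\eta/\rho\le C'c_0^{1/3}\le e_0
$$
for small $c_0$. So the run enters.

*Step 4: the hypotheses.* Consider a failure event contained in $\mathcal R$, of probability $Z$ given $J$. By Step 3, each run realises it and enters with conditional probability at least $Z-2e^{-\gamma/3}$, whatever the earlier runs did. There are three cases.

- Suppose the failure is $a_0(s_\tau)<1$ or one of the contacts in (C2). The revealed subspace contains $v$ and all earlier states, so Lemma 7(1) forces an accident (a) or (b).
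- Suppose the failure is that $s_\tau$ violates (9). The independent pair then touches with further conditional probability at least $e^{-\gamma}$, and Lemma 7(2) forces an accident.
- Suppose the failure is the event in (C3). Lemma 7(2) again forces an accident.

In the first two cases, (11) gives
$$
(Z-2e^{-\gamma/3})\,e^{-\gamma}\le e^{3N/k-4\gamma}.
$$
Hence (C2) holds with $q=6e^{-\gamma/3}$. In the third case,
$$
Z\le2e^{-\gamma/3}+e^{3N^{1/3}-N^{0.48}},
$$
which gives (C3).

*Step 5: the initial state.* Explore from $S(0)$ with $E_0=\{0\}$. By (8) and Lemma 7, with probability $1-o(1)$ the first $\tau$ states do not touch one another and have $a_0\ge1$.

Attaching an independent pair to any one of them shows that it violates (9), on $\mathcal E$, with probability at most $e^{\gamma}e^{-4\gamma}$. Hence $\mathbb E\pi_0=1-o(1)$.

Apply Theorem 3 conditionally on $J$. Since $\gamma=c_2c_0^2\rho^6N^{1-500/p}$, it gives the bound on $T$. The bound on overlaps is part of 0-regularity. ∎

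## VII. Summary & Discussion

### A. What Is Established

For the fully asymmetric SK-game with a weak many-body term, memoryless chaos persists for a near-exponential time. No noise is supplied during the dynamics, and for fixed $p$ the game has only polynomially many couplings. In this setting, taking $N\to\infty$ first does not hide any polynomial or quasi-polynomial time on which the agents settle.

Theorem 3 isolates the mechanism. Estimates on a few steps of a noisy game, with failure probability $q$, control the deterministic game for a time that is a fixed power of $1/q$.

### B. Limitations and Open Questions

We do not prove the conjecture for $\rho=0$. Lemma 1 needs far more than $N$ nearly independent values of one agent's payoff. A row of $J$ has only $N$ parameters, comparable to the number of bits in a state. A union bound over starting states could then select states that bias a single agent at every scale, and our argument does not exclude this.

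The numerical exponents, including the threshold $p\ge5000$, have not been optimised. Our bounds concern transient time plus period, and do not separate the two. Nor do they identify the exponential rate predicted in [5, 6].

Learning with memory, $\alpha<1$, is not covered. Neither is partial reciprocity with a perturbation of fixed degree. Both create correlations between consecutive states that our notion of regularity forbids.

## Appendix A: Proof of Lemma 1

For a fixed list of queries, let $\Sigma$ and $\Sigma'$ be the covariance matrices of the standardised answers in the real and ideal procedures. Fresh noise gives $\Sigma,\Sigma'\succeq K^{-2}I$. The matrices differ only between groups, where the entries of $\Sigma$ are at most $\delta^p\le N^{-250}$ in absolute value. Thus $\|\Sigma-\Sigma'\|\le nN^{-250}$.

For bounded answers,
$$
\big|\zeta^\top(\Sigma^{-1}-\Sigma'^{-1})\zeta\big|\le K^4n^2N^{4-250}=N^{-22}.
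$$
Also $|\log\det\Sigma-\log\det\Sigma'|\le K^2n^2N^{-250}$. These two estimates bound the density ratio.

For an adaptive procedure, the transcript determines the list of queries. Multiplying conditional densities shows that its density is the Gaussian density associated with that list. So the same bound holds.

A group completed first has the same marginal in both procedures, which gives the conditional statement. For exact values at pairwise non-touching states, $\Sigma'=I$ and $\Sigma\succeq I/2$, so the same calculation applies. ∎

## Appendix B: Proof of Lemma 2

Fix a starting state and a length of at most $WK^{\ell+1}$. Stop the path before it loses $\ell$-regularity or violates the fine condition (R1). By Lemma 1, we may treat the exact field values at its $\ell$-sites as independent.

For a tame field, pairs with $|R^\ell_i|>N\sigma_\ell$ are not fine sites. Their total contribution to either activity is less than 1. We therefore restrict attention to the remaining pairs.

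Let $\chi$ be either 1 or, if $\ell\ge1$, the indicator that the current state is blunt. It is known before the field value is read. Consider the variables
$$
X=\chi\,\varphi(R_i^{\ell+1}/\sigma_{\ell+1}),\qquad X'=\chi\,\mathbf 1\{|R_i^{\ell+1}|\le N\sigma_{\ell+1}\},
$$
both in $[0,1]$. By Gaussian convolution, the conditional mean of $X$ is $\chi\,\varphi(R_i^\ell/\sigma_\ell)/K$. Since $N^2/K=o(1)$, the conditional mean of $X'$ is at most $3N$ times that of $X$.

For adapted variables $Y\in[0,1]$ with conditional means $\mu$, the process $\exp(\lambda\sum Y-(e^\lambda-1)\sum\mu)$ is a supermartingale. Taking $\lambda=\pm N^{-2}$ gives
$$
\Big|\sum Y-\sum\mu\Big|\le N^{-2}\sum\mu+N^5,
$$
except with probability $2e^{-N^3}$. With $Q=\sum\chi a_\ell$, it follows that
$$
\Big|\sum\chi a_{\ell+1}-Q\Big|\le N^{-2}Q+N^5K^{\ell+1}+2,\qquad \sum X'\le4N\sigma_{\ell+1}Q+N^5 .
$$

For $\ell\ge1$, cut a fine segment in (R2) or (R3) into at most $K$ corresponding level-$\ell$ segments, and use their bounds on $Q$. For $\ell=0$, use $1\le a_0\le N$.

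Since $N^5K^{\ell+1}=N^{-2}u_{\ell+1}$ and $\ell\le N$, the first inequality gives the required activity bounds at level $\ell+1$. The second gives at most $9N^2w$ sites in (R2), and at most $9N^7$ blunt sites in (R3).

Summing over lengths, a violation by an initial segment has probability at most $e^{-N^2}$, on average over tame fields. Markov's inequality makes the bound $e^{-N^2/2}$ hold for all $2^N$ starting states, with probability at least $1-e^{-N^2/3}$. The Markov property and a sum over at most $3t_{\ell+1}\le e^N$ starting times finish the proof. ∎

## Appendix C: Proof of Lemma 6

Bai and Yin [20] proved that, for each fixed $j$ and our normalisation, $\limsup_N\|J^j\|\le j+1$ almost surely. We also use the standard bound $\mathbb P(\|J\|>3)\le e^{-cN}$. Choose $j_0$ with $0.81^{j_0}(j_0+2)\le1/5$.

Fix diagonal matrices with entries in $[0,0.81]$, and let $Q=D_{j_0}J\cdots D_1J$. On $\{\|J\|\le3\}$, both $\|Q\|$ and $\|J^{j_0}\|$ are $j_0 3^{j_0}$-Lipschitz in the Frobenius norm. Gaussian concentration, applied to a Lipschitz extension, gives $\mathbb P(\|J^{j_0}\|>j_0+2)\le e^{-cN}$. For $r=\lceil\log^2N\rceil$, it follows that $\mathbb E\|J^{j_0}\|^{2r}\le2(j_0+2)^{2r}$.

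Every monomial in the entries of $J$ has nonnegative expectation. Expanding the trace therefore gives
$$
\mathbb E\operatorname{tr}(QQ^\top)^r\le0.81^{2j_0r}\,\mathbb E\operatorname{tr}\big(J^{j_0}(J^{j_0})^\top\big)^r\le2N\,5^{-2r}.
$$
So $\|Q\|\le1/4$ with probability $1-o(1)$. Concentration improves this to
$$
\mathbb P\big(\|Q\|>1/3,\ \|J\|\le3\big)\le e^{-c'N},
$$
where $c'$ does not depend on the diagonal matrices.

The $\theta$-flat matrices have a $2\theta$-net in operator norm of size $\exp(O(\theta\log(1/\theta))N)$. For small $\theta$, a union bound covers all $j_0$-tuples from this net. Passing to the net changes the product by at most $2\theta j_03^{j_0}\le1/6$. ∎

## References

[1] J. Garnier-Brun, M. Benzaquen and J.-P. Bouchaud, *Unlearnable games and "satisficing" decisions: a simple model for a complex world*, arXiv:2312.12252.

[2] H. Gutfreund, J. D. Reger and A. P. Young, J. Phys. A **21**, 2775 (1988).

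[3] K. Nützel, J. Phys. A **24**, L151 (1991).

[4] A. Crisanti, M. Falcioni and A. Vulpiani, *Transition from regular to complex behaviour in a discrete deterministic asymmetric neural network model*, arXiv:cond-mat/9304026.

[5] U. Bastolla and G. Parisi, *Attractors in fully asymmetric neural networks*, arXiv:cond-mat/9708215.

[6] U. Bastolla and G. Parisi, *Relaxation, closing probabilities and transition from oscillatory to chaotic attractors in asymmetric neural networks*, arXiv:cond-mat/9803224.

[7] S. Hwang, V. Folli, E. Lanza, G. Parisi, G. Ruocco and F. Zamponi, *On the number of limit cycles in asymmetric neural networks*, arXiv:1810.09325.

[8] T. Galla and J. D. Farmer, *Complex dynamics in learning complicated games*, arXiv:1109.4250.

[9] D. Chan and T. Galla, *Complex dynamics in the Sherrington–Kirkpatrick game*, arXiv:2607.02422.

[10] G. Ben Arous and A. Guionnet, *Large deviations for Langevin spin glass dynamics*, Probab. Theory Relat. Fields **102**, 455 (1995).

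[11] O. Moynot and M. Samuelides, *Large deviations and mean-field theory for asymmetric random recurrent neural networks*, Probab. Theory Relat. Fields **123**, 41 (2002).

[12] G. N. Karelas, G. Lugosi and R.-R. Zhang, *Cycle structure of best-response dynamics in random bimatrix games*, arXiv:2610.29153.

[13] A. Laddach and M. Shapiro, *Long cycles in linear thresholding systems*, arXiv:2401.08605.

[14] A. Kumar, A. Khina, F. Mallmann-Trenn and E. Natale, *Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks*, arXiv:2605.24611.

[15] N. Nisan, *Pseudorandom generators for space-bounded computation*, Combinatorica **12**, 449 (1992).

[16] N. Nisan and D. Zuckerman, *Randomness is linear in space*, J. Comput. Syst. Sci. **52**, 43 (1996).

[17] D. M. Kane, *A pseudorandom generator for polynomial threshold functions of Gaussian with subpolynomial seed length*, IEEE Conference on Computational Complexity (2014).

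[18] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).

[19] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Commun. Math. Phys. **325**, 333 (2014).

[20] Z. D. Bai and Y. Q. Yin, *Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang*, Probab. Theory Relat. Fields **73**, 555 (1986).
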